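\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}[theo]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\cond}{\overset{d}{\to}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Cspace}{C([0,1])}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcommand{\K}{\mathcal K}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Selfnormalized inference for relevant changes in the supremum norm: arbitrary extremal sets and optimal power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider selfnormalized tests for a relevant change in the mean of a functional time series, measured in the supremum norm. The test of Bastian (2026) is asymptotically exact if the mean difference has finitely many nondegenerate peaks or a regular plateau, and if a smoothing parameter grows at a matching rate. We construct a statistic that has a Student limit for every continuous nonzero mean difference. It needs only a weak invariance principle and a positive long-run variance at one extremal point. The test holds its level uniformly and is uniformly consistent at the rate $n^{-1/2}$. We also determine how much power selfnormalization costs in this problem. Among tests based on $N$ cosine contrasts, the minimax loss against the Neyman--Pearson envelope is of exact order $\min\{1,\kappa/\sqrt N\}$, where $\kappa$ measures the Gaussian width of the noise. For smooth parameters the order is $1/N$. Our test attains the minimax order, and a data-driven number of contrasts removes the factor $\kappa$.
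\end{abstract}

\section{Introduction}

Tests for time series are usually calibrated by estimating a long-run covariance or by resampling blocks. Both routes involve a bandwidth that must grow with the sample. Selfnormalization instead divides the statistic by a random quantity carrying the same unknown scale, see \citet{shao2010} and, for change points, \citet{shaozhang2010}.

We study this principle for a functional time series in $\Cspace$ with one change,
\begin{equation}\label{eq:model}
X_i=\begin{cases}\mu_1+\epsilon_i,&1\le i\le k_0,\\ \mu_2+\epsilon_i,&k_0<i\le n,\end{cases}
\qquad k_0=\lfloor n\tau_0\rfloor,\quad \tau_0\in(0,1).
\end{equation}
With $d=\mu_1-\mu_2$, $M=\norm d$ and a threshold $\Delta>0$, the hypotheses are
\[
H_0(\Delta):M\le\Delta\qquad\text{versus}\qquad H_1(\Delta):M>\Delta .
\]
For the $L^2$ norm, \citet{dkv2020} gave a selfnormalized test. For the supremum norm, the limit of the plug-in estimator depends on the long-run covariance on the whole extremal set $\mathcal E(d)=\{t:|d(t)|=M\}$. \citet{dka2020} therefore estimate this set and use a block bootstrap.

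The work closest to ours is \citet{bastian2026}, who obtained the first selfnormalized test for this problem. He replaces the norm by a log-sum-exp functional with parameter $\beta_n\to\infty$ and removes the leading bias by combining three smoothing levels. His main result, Theorem~2.7, gives a pivotal limit in two cases. In the first, $d\in C^4$ has finitely many nondegenerate interior extrema. In the second, $\mathcal E(d)$ has positive measure and the volume of the near-extremal sets has a power expansion. In both, $\beta_n$ must exceed a rate determined by the unknown geometry. Some such restriction is needed for that statistic. With the recommended $\beta_n=n^{1/3}$, its rejection probability tends to one at a cubic spline belonging to $H_0(\Delta)$, see Section~\ref{sec:comparison}. Moreover, the smoothing weights the extremal points by their geometry and ignores the noise, which can be arbitrarily inefficient.

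Related problems have been studied for independent data, where variances can be estimated consistently. \citet{lvdl2016,lvdl2018} evaluate an estimated maximizer on fresh observations, \citet{whitehouse2025} smooth the maximum under a margin condition, and \citet{xuguo2025} weight tied treatments so as to reduce the variance. For time series, \citet{zhangshao2026} combine sample splitting with selfnormalization to test equality hypotheses on functional parameters. They remark that finding the most powerful projection involves a consistent estimate of the long-run covariance.

In this paper we remove all geometric conditions and obtain nearly optimal power without such an estimate. We write the norm as a maximum of linear functionals, select a functional from one part of the information in the data, and evaluate it on an asymptotically independent part. Several ingredients are known. Cosine contrasts and the resulting Student limit come from the theory of robust variance estimation \citep{mueller2007,lls2021}. Splitting a Gaussian observation by adding and subtracting independent noise is the device of \citet{rasines2023} and \citet{leiner2025}; we take this noise from the data. Penalizing a candidate by its standard error goes back at least to \citet{maurer2009} and \citet{clr2013}.

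Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item The statistic has a Student limit for every continuous $d\neq0$ (Theorem~\ref{theo:exact}). No smoothness, curvature or volume condition is imposed. The stochastic assumptions are weaker than those of \citet{bastian2026}, and the limit does not depend on $\tau_0$.
\item Level and $\sqrt n$-consistency hold uniformly in $d$, with no bound on its modulus of continuity (Theorem~\ref{theo:uniform}).
\item We bound the distance of the local power from the power envelope (Theorem~\ref{theo:power}). A matching lower bound identifies the minimax price of using only $N$ contrasts (Theorem~\ref{theo:lower}). With a data-driven number of contrasts the loss is small for all shapes and covariances at once.
\end{enumerate}

\section{Methodology}

Throughout, $\alpha\in(0,1/2)$ is the nominal level. Let $\K$ be the closed unit ball of $\Cspace^*$ with the weak$^*$ topology. It is compact and metrizable, and $(\ell,f)\mapsto\ell(f)$ is continuous on $\K\times\Cspace$. We have $M=\max_{\ell\in\K}\ell(d)$, and the maximum is attained on the compact convex set
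\[
\partial(d)=\{\ell\in\K:\ell(d)=M\}.
\]
For $d\ne0$ its elements are the functionals $f\mapsto\int\operatorname{sgn}(d)f\,d\nu$, where $\nu$ is a probability measure on $\mathcal E(d)$.

Let $\widehat U_n(s)=n^{-1}\sum_{i\le ns}(X_i-\overline X_n)$, linearly interpolated, and let $\widehat k_n$ be the smallest maximizer of $\norm{\widehat U_n(k/n)}$ over $1\le k<n$. With $e_0\equiv1$ and $e_i(u)=\sqrt2\cos(\pi iu)$ for $i\ge1$, define the contrasts
\[
D_{n,i}(k)=\frac1k\sum_{l=1}^k e_i\Big(\frac{l-1/2}{k}\Big)X_l-\frac1{n-k}\sum_{l=1}^{n-k}e_i\Big(\frac{l-1/2}{n-k}\Big)X_{k+l}.
\]
Then $\widehat d_n=D_{n,0}(\widehat k_n)$ is the usual estimate of $d$. The observable functions
\[
Z_{n,i}=\sqrt n\,D_{n,i}(\widehat k_n),\qquad i\ge1,
\]
behave like independent copies of the unobservable $Z_{n,0}=\sqrt n(\widehat d_n-d)$.

Fix an integer $m\ge1$ and $J\in\{0,1,\dots,\infty\}$, neither depending on $n$. The first copy splits $\widehat d_n$ into
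\[
\widehat d_n^{\,\mathrm{sel}}=\widehat d_n+\sqrt{m/n}\,Z_{n,1},\qquad
\widehat d_n^{\,\mathrm{test}}=\widehat d_n-Z_{n,1}/\sqrt{mn}.
\]
The next $m$ copies are kept for the normalizer. The others provide a scale $R_n=\max_{m+2\le i\le m+4}\norm{Z_{n,i}}$ and a pilot sample $\xi_{n,k}=Z_{n,m+4+k}$, $k\ge1$. For $j\ge0$ put
\[
S_{n,j}(\ell)=\Big\{\sum_{k=1}^{4^jm}\ell(\xi_{n,k})^2\Big\}^{1/2},\qquad
b(\ell,f)=\norm f\log\frac{|\ell(f)|}{\norm f}\in[-\infty,0],
\]
with $b(\ell,0)=0$. Let $\widehat\ell_{n,j}$ be a maximizer over $\K$ of
\begin{equation}\label{eq:selection}
\sqrt{\frac n{m+1}}\;\ell(\widehat d_n^{\,\mathrm{sel}})-S_{n,j}(\ell)+b(\ell,\xi_{n,1}),
\end{equation}
chosen as a measurable function of $\widehat d_n^{\,\mathrm{sel}}$ and the pilot sample. The first term drives $\ell$ towards $\partial(d)$. The second favours a small variance, and the third excludes variance zero.

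Let $\widehat\jmath_n$ be the first $j\ge0$ for which
\begin{equation}\label{eq:stop}
S_{n,j}(\widehat\ell_{n,j})>\sqrt{2^jm}\,R_n
\end{equation}
or $j=J$ or $4^j\ge\sqrt n$, and set $\widehat\ell_n=\widehat\ell_{n,\widehat\jmath_n}$. Thus the pilot sample is enlarged until it can resolve the variance of the selected functional. The simplest choice $J=0$ skips this step. Our statistic is
\[
T_n(\Delta)=\frac{\sqrt n\{\widehat\ell_n(\widehat d_n^{\,\mathrm{test}})-\Delta\}}{\sqrt{\widehat V_n}},\qquad
\widehat V_n=\frac{m+1}{m^2}\sum_{i=2}^{m+1}\widehat\ell_n(Z_{n,i})^2,
\]
where $0/0=0$. We reject $H_0(\Delta)$ if $T_n(\Delta)>q$, the $(1-\alpha)$-quantile of Student's distribution $t_m$.

\begin{assumptions}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=3.2em]
\item The process $\mathbb U_n(r)=n^{-1/2}\sum_{i\le nr}\epsilon_i$, linearly interpolated, converges weakly in $C([0,1];\Cspace)$ to a centered Brownian motion $\mathbb B$. We write
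\[
Z=\frac{\mathbb B(1)}{\sqrt{\tau_0(1-\tau_0)}},\quad \sigma(\ell)^2=\E\,\ell(Z)^2,\quad
\sigma_*(d)=\min_{\ell\in\partial(d)}\sigma(\ell),\quad w=\E\norm Z .
\]
\item $\Var Z(t)>0$ for at least one $t\in\mathcal E(d)$. If $J=\infty$ and $d\ne0$, we also require $\sigma_*(d)>0$.
\end{enumerate}
\end{assumptions}

The minimum exists because $\sigma$ is continuous on $\K$, by dominated convergence. Condition (A1) is the first assumption of \citet{bastian2026}. His conditions on the break estimator and on $\beta_n$ have no counterpart here.

For $J<\infty$ and $d\ne0$, (A2) follows from his condition $\liminf_n\sigma(D\Psi_{\beta_n,d})>0$, where $D\Psi_{\beta,d}\in\K$ is the derivative at $d$ of $\Psi_\beta(f)=\beta^{-1}\log\int_0^1(e^{\beta f}+e^{-\beta f})$. Indeed, convexity gives $D\Psi_{\beta,d}(d)\ge\Psi_\beta(d)-\Psi_\beta(0)\to M$. Every limit point of these derivatives therefore lies in $\partial(d)$ and has positive variance.

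\begin{theo}[Selfnormalized limit for every continuous contrast]\label{theo:exact}
Let $d\in\Cspace$ and let Assumptions~\ref{ass} hold. If $M>0$, then
\[
T_n(M)\cond t_m .
\]
Moreover, for all $M\ge0$ and $\Delta>0$,
\[
\lim_n\Pr(T_n(\Delta)>q)=\begin{cases}0,&M<\Delta,\\ \alpha,&M=\Delta,\\ 1,&M>\Delta.\end{cases}
\]
\end{theo}

The geometry plays no role for the following reason. Apart from the drift $\sqrt{n/(m+1)}\,\ell(d)$, the criterion \eqref{eq:selection} converges to a continuous function of $\ell$. A functional close to $\partial(d)$ gains only $o_p(1)$ from these other terms over a neighbour in $\partial(d)$, so it can give up only $o_p(1)$ in drift. Hence $M-\widehat\ell_n(d)=o_p(n^{-1/2})$. This error is also never negative, which leads to uniform validity.

\begin{theo}[Uniform level and uniform consistency]\label{theo:uniform}
Let (A1) hold, and let $\mathcal D$ be a nonempty class of one of the following types:
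\begin{itemize}
\item[(1)] $J<\infty$ and $\mathcal D=\{d\in\Cspace:\max_{t\in\mathcal E(d)}\Var Z(t)\ge c\}$ for some $c>0$;
\item[(2)] $J$ is arbitrary and $\mathcal D$ consists of the positive multiples of the elements of a compact set of functions $d$ with $\norm d=1$ and $\sigma_*(d)>0$.
\end{itemize}
If $\sqrt n\Delta_n\to\infty$ and $h_n\to\infty$, then
\[
\sup_{\substack{d\in\mathcal D\\ \norm d\le\Delta_n}}\Pr(T_n(\Delta_n)>q)\to\alpha,\qquad
\inf_{\substack{d\in\mathcal D\\ \norm d\ge\Delta_n+h_n/\sqrt n}}\Pr(T_n(\Delta_n)>q)\to1 .
\]
\end{theo}

If $\Var Z(t)>0$ for all $t$, type (1) includes $\mathcal D=\Cspace$.

\subsection{Local power}

As in Corollary~4.2 of \citet{bastian2026}, we consider the radial alternatives
\begin{equation}\label{eq:radial}
d_n=\Big(1+\frac h{\Delta\sqrt n}\Big)d,\qquad \norm d=\Delta,\quad h>0 .
\end{equation}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha)$. For $\sigma_*(d)>0$ put
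\[
\Pi^*(h)=\Phi\{h/\sigma_*(d)-z\}.
\]

\begin{theo}[Local power and power envelope]\label{theo:power}
Let Assumptions~\ref{ass} hold for a contrast $d$ with $\norm d=\Delta$.
\begin{itemize}
\item[(a)] Under \eqref{eq:radial}, $\Pr(T_n(\Delta)>q)$ has a limit $\Pi(h)$. There is a constant $C$, depending only on $\alpha$, such that for all $h>0$ and all positive $s\ge\sigma_*(d)$,
\begin{equation}\label{eq:power}
\frac{\Pi(h)-\alpha}{\Phi(h/s-z)-\alpha}\ \ge\ 1-\frac C{\sqrt m}\Big(1+2^{-J}\frac ws\Big).
\end{equation}
If $\mathcal E(d)$ is a single point, the right-hand side can be replaced by $1-C/m$.
\item[(b)] Let the errors be i.i.d.\ Gaussian and $\sigma_*(d)>0$. Consider any tests whose asymptotic level is at most $\alpha$ along every sequence of means in $H_0(\Delta)$ with contrasts converging to $d$. Their asymptotic power under \eqref{eq:radial} is at most $\Pi^*(h)$, even if they use $d$, $k_0$ and the law of the errors.
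\end{itemize}
\end{theo}

For $J=\infty$ and $s=\sigma_*(d)$, the test thus achieves a fraction $1-C/\sqrt m$ of the largest possible excess of power over level. This holds simultaneously for all $h$ and for all shapes and covariances with $\sigma_*(d)>0$. The proof shows that the number of contrasts used stays bounded in probability.

\subsection{The price of selfnormalization}

For $J=0$ the test uses $\widehat d_n$ and $N=2m+4$ further contrasts. If $w\le\kappa\sigma_*(d)$ with $\kappa\ge1$, then \eqref{eq:power} gives
\begin{equation}\label{eq:loss}
\sup_{h>0}\{\Pi^*(h)-\Pi(h)\}\le C\min\{1,\kappa/\sqrt N\},
\end{equation}
and the same holds if $\widehat k_n$ is replaced by $k_0$. For a scalar mean, a Student test based on $N$ contrasts loses only $O(1/N)$, see \citet{lls2021}. The slower rate in \eqref{eq:loss} and the factor $\kappa$ are nevertheless unavoidable.

\begin{theo}[Minimax lower bound]\label{theo:lower}
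Let $N\ge1$, $\kappa\ge4$ and $d\equiv\Delta$. Let $\mathcal G_\kappa$ be the class of i.i.d.\ centered Gaussian error laws with $0<w\le\kappa\sigma_*(d)$. Let $\varphi_n$ be tests that depend on the data only through $D_{n,0}(k_0),\dots,D_{n,N}(k_0)$, and suppose that $\limsup_n\E\varphi_n\le\alpha$ at the contrast $d$ for each law in $\mathcal G_\kappa$. Then there are a law in $\mathcal G_\kappa$ and $h>0$ such that, under \eqref{eq:radial},
\[
\liminf_n\E\varphi_n\le\Pi^*(h)-c\min\{1,\kappa/\sqrt N\},
\]
where $c>0$ depends only on $\alpha$.
\end{theo}

The test with $J=0$ is therefore minimax optimal up to a constant, for all $\kappa\ge4$ at once. The theorem also shows that no fixed number of contrasts can give a uniform guarantee like that for $J=\infty$.

\begin{rem}[Computation, finite samples and scope]\leavevmode
\begin{itemize}
\item[(1)] For curves stored on a grid, $\K$ is an $\ell_1$-ball. The criterion \eqref{eq:selection} is concave on each of the sets $\{\pm\ell(\xi_{n,1})>0\}$, so each stage consists of two convex programs.
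\item[(2)] Suppose that the errors are i.i.d.\ Gaussian, $k_0$ is used in place of $\widehat k_n$, and $m+4+4^Jm<\min(k_0,n-k_0)$. Then the level is at most $\alpha$ for every $n$, every $d$ in $H_0(\Delta)$ and every covariance. Indeed, by \eqref{eq:dct} below the $Z_{n,i}$ involved are exactly i.i.d.\ Gaussian. Given $\widehat\ell_n$, the statistic is noncentral $t_m$ with nonpositive noncentrality, or is nonpositive if $\sigma(\widehat\ell_n)=0$.
\item[(3)] The optimality statements concern the alternatives \eqref{eq:radial}. For other directions we claim only the rate in Theorem~\ref{theo:uniform}. We have not optimized constants, and the comparison below is analytical rather than numerical.
\end{itemize}
\end{rem}

\section{Comparison with the Smoothed Test}\label{sec:comparison}

The statistic of \citet{bastian2026} is based on $\mathcal L_\beta=\sum_{i=1}^3a_i\Psi_{c_i\beta}$. The constants are such that $F(x)=\sum_ia_ic_i^{-x}$ satisfies $F(0)=1$ and $F(1)=F'(1)=0$.

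\paragraph{Level.}
Let $\beta_n=n^\vartheta$ with $0<\vartheta<1/2$, choose $r>0$ with $\vartheta(1+1/r)<1/2$, and let
\[
d(t)=\Delta\{1-(2t-1)_+^r\}.
\]
For $\vartheta=1/3$ one may take $r=3$. The set $\{\Delta-|d|\le u\}$ has measure $\frac12+\frac12(u/\Delta)^{1/r}$ for $u\le\Delta$. Theorem~2.5 of \citet{bastian2026} therefore gives
\[
\Psi_\beta(d)=\Delta-\beta^{-1}\log2+(K+o(1))\beta^{-1-1/r}
\]
with some $K>0$. A sum of three exponentials has at most two real zeros, counted with multiplicity, so $F(1+1/r)>0$. Hence $\sqrt n\{\mathcal L_{\beta_n}(d)-\Delta\}\to\infty$.

Since $\mathcal L_\beta$ is Lipschitz uniformly in $\beta$, the stochastic part of the numerator and the normalizer are both $O_p(1)$. The smoothed test thus rejects this true null hypothesis with probability tending to one. Its rate condition on $\beta_n$ is violated here, whereas Theorem~\ref{theo:exact} applies.

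\paragraph{Power.}
In the situations covered by Corollary~4.2 of \citet{bastian2026}, the derivative of $\mathcal L_{\beta_n}$ converges to some $\ell^{\mathcal L}\in\partial(d)$. The limiting power under \eqref{eq:radial} is
\[
\Pi^{\mathcal L}(h)=\E\,\Phi\{h/\sigma(\ell^{\mathcal L})-q_{\tau_0}H_{\tau_0}\},\qquad
H_\tau^2=\tau^2\!\int_0^1(B_1^0)^2+(1-\tau)^2\!\int_0^1(B_2^0)^2 .
\]
Here $B_1^0,B_2^0$ are independent Brownian bridges and $q_\tau$ solves $\E\Phi(-q_\tau H_\tau)=\alpha$.

The functional $\ell^{\mathcal L}$ depends only on $d$. Consider two peaks of equal curvature at which $Z$ has independent values with variances $1$ and $v$. Then $\sigma(\ell^{\mathcal L})^2=(1+v)/4$, while $\sigma_*(d)^2=v/(1+v)$. The ratio is unbounded in $v$.

\begin{cor}[Gain in local power]\label{cor}
For every $\pi_0\in(\alpha,1)$ there is $m_0=m_0(\alpha,\pi_0)$ with the following property. If $m\ge m_0$, and if Assumptions~\ref{ass} and the conditions of that corollary hold, then $\Pi(h)>\Pi^{\mathcal L}(h)$
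\begin{itemize}
\item[(1)] for all $h>0$, if $\mathcal E(d)$ is a single point;
\item[(2)] for all $h>0$ with $\Pi^{\mathcal L}(h)\le\pi_0$, if $\sigma(\ell^{\mathcal L})\ge2^{-J}w$. For $J=\infty$ this last condition is void.
\end{itemize}
\end{cor}

\section{Appendix}

In the proofs the means may depend on $n$, and we write $d_n$ for the contrast and $M_n=\norm{d_n}$. Constants $C$ depend at most on $\alpha$. We assume (A1) and $w>0$ throughout; the latter follows from the hypotheses of each theorem.

Let $Z_0,Z_1,\dots$ be independent copies of $Z$. Define $R$, $\xi_k$ and $S_j$ from them in the way $R_n$, $\xi_{n,k}$ and $S_{n,j}$ are defined from the $Z_{n,i}$, and put
\[
A=\frac{Z_0+\sqrt mZ_1}{\sqrt{m+1}},\qquad A'=\frac{\sqrt mZ_0-Z_1}{\sqrt{m+1}} .
\]
Then $A,A',Z_2,Z_3,\dots$ are again independent copies of $Z$. Let $A_n,A_n'$ be the same combinations of $Z_{n,0}$ and $Z_{n,1}$.

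\subsection{Proofs of Theorems \ref{theo:exact} and \ref{theo:uniform}}

\begin{lemma}[Cosine contrasts at the estimated break]\label{lem:contrasts}
If $\sqrt nM_n\to\infty$, then $(Z_{n,i})_{i\ge0}\cond(Z_i)_{i\ge0}$ in $\Cspace^{\mathbb N_0}$. If $\sqrt nM_n$ is bounded, then $\norm{\widehat d_n^{\,\mathrm{test}}}=O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $\tau_n=k_0/n$, $\widehat\tau_n=\widehat k_n/n$, $\psi_n(s)=s\wedge\tau_n-s\tau_n$ and $\mathbb U_n^0(s)=\mathbb U_n(s)-s\mathbb U_n(1)$. Then
\[
\sqrt n\,\widehat U_n(s)=\psi_n(s)\sqrt n\,d_n+\mathbb U_n^0(s).
\]
The discrete cosine vectors are orthonormal:
\begin{equation}\label{eq:dct}
\frac1k\sum_{l=1}^ke_i\Big(\frac{l-1/2}k\Big)e_{i'}\Big(\frac{l-1/2}k\Big)=1\{i=i'\},\qquad 0\le i,i'<k .
\end{equation}
For $i<\min(k,n-k)$, the contribution of the means to $D_{n,i}(k)$ therefore differs in norm from $1\{i=0\}d_n$ by at most
\begin{equation}\label{eq:meanpart}
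\sqrt2\,M_n|k-k_0|/\min(k,n-k).
\end{equation}
By summation by parts, the errors $\epsilon_1,\dots,\epsilon_k$ contribute to $\sqrt nD_{n,i}(k)$ the term
\begin{equation}\label{eq:parts}
\frac nk\Big[e_i\Big(1-\frac1{2k}\Big)\mathbb U_n\Big(\frac kn\Big)-\sum_{l=1}^{k-1}\Big\{e_i\Big(\frac{l+1/2}k\Big)-e_i\Big(\frac{l-1/2}k\Big)\Big\}\mathbb U_n\Big(\frac ln\Big)\Big].
\end{equation}
The remaining errors contribute an analogous term.

Suppose that $\sqrt nM_n\to\infty$. The ratio $\rho_n=\psi_n(\widehat\tau_n)/\psi_n(\tau_n)$ lies in $[0,1]$ and satisfies $1-\rho_n\ge|\widehat\tau_n-\tau_n|$. The contrast $d_n$ cancels in $\widehat U_n(\widehat\tau_n)-\rho_n\widehat U_n(\tau_n)$. Since $\norm{\widehat U_n(\widehat\tau_n)}\ge\norm{\widehat U_n(\tau_n)}$, we get
\[
(1-\rho_n)\sqrt n\norm{\widehat U_n(\tau_n)}\le\norm{\mathbb U_n^0(\widehat\tau_n)-\rho_n\mathbb U_n^0(\tau_n)} .
\]
The right-hand side is $O_p(1)$, and $\norm{\widehat U_n(\tau_n)}/M_n\to\tau_0(1-\tau_0)$ in probability. Hence $\rho_n\to1$ and $\widehat\tau_n\to\tau_0$ in probability. By asymptotic equicontinuity the right-hand side is then $o_p(1)$, so $\sqrt nM_n|\widehat\tau_n-\tau_n|=o_p(1)$.

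Thus \eqref{eq:meanpart} is $o_p(n^{-1/2})$ at $k=\widehat k_n$. By \eqref{eq:parts} and the extended continuous mapping theorem, jointly in $i$,
\[
Z_{n,i}\cond\frac1{\tau_0}\int_0^{\tau_0}e_i\Big(\frac r{\tau_0}\Big)d\mathbb B(r)-\frac1{1-\tau_0}\int_{\tau_0}^1e_i\Big(\frac{r-\tau_0}{1-\tau_0}\Big)d\mathbb B(r).
\]
The integrands are orthogonal in $L^2[0,1]$ and have squared norm $1/\{\tau_0(1-\tau_0)\}$. The limits are therefore independent copies of $Z$.

Suppose now that $\sqrt nM_n$ is bounded. As $2\psi_n(\tau_n/2)=\psi_n(\tau_n)$,
\[
3\sqrt n\norm{\widehat U_n(\widehat\tau_n)}\ge\norm{2\mathbb U_n(\tau_n/2)-\mathbb U_n(\tau_n)},
\]
and the right-hand side has an almost surely positive weak limit. For $s\notin[\delta,1-\delta]$ we have $\sqrt n\norm{\widehat U_n(s)}\le\delta\sqrt nM_n+\norm{\mathbb U_n^0(s)}$. The supremum of this bound over such $s$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$. Hence $1/\min(\widehat\tau_n,1-\widehat\tau_n)=O_p(1)$. The claim follows from \eqref{eq:meanpart} and \eqref{eq:parts} with $i=0,1$.
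\end{proof}

\begin{lemma}[Gaussian bounds]\label{lem:gauss}
Let $\Xi_j=\sup_{\ell\in\K}|S_j(\ell)-2^j\sqrt m\,\sigma(\ell)|$. Then $\E\Xi_j\le Cw$ for all $j$ and $m$. Moreover, $R$ has a continuous distribution and $\E(w/R)\le4$.
\end{lemma}

\begin{proof}
We use the matrix deviation inequality \citep[Theorem~9.1.1]{vershynin2018}. For a $k\times p$ matrix $G$ with independent standard normal entries, a bounded set $T\subset\mathbb R^p$ and a standard normal vector $\zeta$, it states that
\[
\E\sup_{x\in T}\big|\,|Gx|_2-\sqrt k\,|x|_2\big|\le C\,\E\sup_{x\in T}|\langle\zeta,x\rangle| .
\]
For finitely many $\ell\in\K$, the variables $\ell(Z)$ have the joint law of $\langle\zeta,x_\ell\rangle$ for suitable vectors $x_\ell$. This gives the bound $Cw$ on finite subsets of $\K$. It extends to $\K$ by continuity, separability and monotone convergence.

The function $x\mapsto\Pr(\norm Z\le x)$ is positive and log-concave on $(0,\infty)$, hence continuous there. As $\Pr(Z=0)=0$, the law of $R$ has no atoms.

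Let $\bar\sigma^2=\max_t\Var Z(t)$. Looking at a point of maximal variance gives $\Pr(\norm Z\le x)\le x/\bar\sigma$. The Gaussian Poincar\'e inequality gives $\Var\norm Z\le\bar\sigma^2$, so $\Pr(\norm Z\le x)\le4\bar\sigma^2/w^2$ for $x\le w/2$. Using the first bound twice and the second once, $\Pr(R\le x)\le4x^2/w^2$ for $x\le w/2$. Hence $\E(w/R)\le2+\int_2^\infty4y^{-2}dy=4$.
\end{proof}

The shape of $d_n$ enters only through the functions
\[
g_n(\ell)=\sqrt{n/(m+1)}\,\{\ell(d_n)-M_n\}\le0 .
\]
We say that $g_n$ \emph{hypo-converges} to an upper semicontinuous $g:\K\to[-\infty,0]$ if two conditions hold. First, $\limsup g_n(\ell_n)\le g(\ell)$ whenever $\ell_n\to\ell$, also along subsequences. Second, every $\ell$ is the limit of some $\ell_n$ with $g_n(\ell_n)\to g(\ell)$.

On a separable metric space every sequence of functions has a hypo-convergent subsequence \citep[Theorem~8.5 and Proposition~8.1]{dalmaso1993}. If $d_n$ is a positive multiple of a fixed $d\neq0$ and $\sqrt nM_n\to\infty$, the definition shows directly that $g_n$ hypo-converges to
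\begin{equation}\label{eq:indicator}
g=0\ \text{ on }\partial(d),\qquad g=-\infty\ \text{ elsewhere}.
\end{equation}

\begin{lemma}[Limit along arbitrary sequences of contrasts]\label{lem:limit}
Let $\sqrt nM_n\to\infty$ and let $g_n$ hypo-converge to $g$. Suppose that $\sigma$ is positive somewhere on $\{g>-\infty\}$, and that it is bounded away from zero on this set if $J=\infty$. Then there are random variables $\Gamma\in(-\infty,0]$ and $\Sigma>0$ such that, whenever $h_n\to h\in[-\infty,\infty]$,
\begin{equation}\label{eq:limit}
T_n\Big(M_n-\frac{h_n}{\sqrt n}\Big)\cond\frac1H\Big\{\eta+\frac{\sqrt m\,\Gamma+\sqrt{m/(m+1)}\,h}{\Sigma}\Big\}.
\end{equation}
Here $\eta\sim N(0,1)$, $H\ge0$ with $mH^2\sim\chi^2_m$, and $\eta$, $H$, $(\Gamma,\Sigma)$ are independent. In the case \eqref{eq:indicator} we have $\Gamma=0$.
\end{lemma}

\begin{proof}
Define
\[
Q_j(\ell)=g(\ell)+\ell(A)-S_j(\ell)+b(\ell,\xi_1).
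\]
This function is upper semicontinuous. It is almost surely finite at a fixed $\ell$ with $g(\ell)>-\infty$ and $\sigma(\ell)>0$, so it attains a finite maximum.

\emph{Step 1: the maximizers agree on the support of $Z$.}
This is a variant of Lemma~2.6 of \citet{kimpollard1990}. Let $\mathcal H$ be the Cameron--Martin space of $Z$ and $\overline{\mathcal H}$ its closure in $\Cspace$. Then $Z\in\overline{\mathcal H}$ almost surely, and the laws of $Z+f$ and $Z$ are equivalent for $f\in\mathcal H$ \citep[Theorems~3.6.1 and~2.4.5]{bogachev1998}.

Condition on the $\xi_k$, and let $V(a)$ be the maximum of $Q_j$ with $A$ replaced by $a\in\Cspace$. Then $V$ is finite and convex, and every maximizer $\ell$ of $Q_j$ satisfies
\[
V(A+uf)\ge V(A)+u\,\ell(f),\qquad u\in\mathbb R,\ f\in\Cspace .
\]
Fix $f\in\mathcal H$. Let $\mathcal N$ be the Borel set of those $a$ for which $u\mapsto V(a+uf)$ is not differentiable at $0$. By convexity, $\mathcal N$ meets each line with direction $f$ in a countable set. Fubini's theorem gives $\Pr(A+uf\in\mathcal N)=0$ for almost all $u$, and equivalence of the laws gives $\Pr(A\in\mathcal N)=0$. For $A\notin\mathcal N$, every maximizer has $\ell(f)$ equal to this derivative.

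Let $f$ run through a countable subset of $\mathcal H$ that is dense in $\overline{\mathcal H}$. Almost surely, all maximizers of $Q_j$ then have the same restriction $L_j$ to $\overline{\mathcal H}$, and $L_j$ is a measurable function of $A$ and the $\xi_k$. The last three terms of $Q_j$ depend only on this restriction. So the maximizers also share a finite value $\Gamma_j$ of $g$. Finally $L_j(\xi_1)\ne0$, because the maximum is finite. A functional of variance zero vanishes on $\overline{\mathcal H}$, so $\sigma(L_j)>0$.

\emph{Step 2: convergence at a fixed stage.}
The statistic is a measurable function of $(Z_{n,i})_{i\ge0}$ and the deterministic $d_n$. By Lemma~\ref{lem:contrasts} and Skorokhod's theorem we may assume that $Z_{n,i}\to Z_i$ almost surely for all $i$. Up to an additive constant, \eqref{eq:selection} equals $g_n+p_n$, where
\[
p_n(\ell)=\ell(A_n)-S_{n,j}(\ell)+b(\ell,\xi_{n,1}).
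\]
Write $Q_j=g+p$ accordingly. If $\ell_n\to\ell$, then $p_n(\ell_n)\to p(\ell)$ in $[-\infty,\infty)$. The second condition of hypo-convergence, applied at a maximizer of $Q_j$, gives $\liminf\max(g_n+p_n)\ge\max Q_j$.

Suppose that $\widehat\ell_{n,j}\to\ell$ along a subsequence. Along it, the first condition gives $\limsup\max(g_n+p_n)\le Q_j(\ell)$. So $\ell$ maximizes $Q_j$ and the maxima converge. As $p(\ell)$ is finite, also $g_n(\widehat\ell_{n,j})\to g(\ell)$. By compactness of $\K$ and Step~1, along the full sequence and almost surely,
\begin{equation}\label{eq:stage}
g_n(\widehat\ell_{n,j})\to\Gamma_j,\qquad \widehat\ell_{n,j}(Z_{n,i})\to L_j(Z_i)\quad\text{for all }i,j.
\end{equation}

\emph{Step 3: the stopping rule.}
Let $j^*$ be the first $j$ with $S_j(L_j)>\sqrt{2^jm}R$ or $j=J$. We check that $j^*<\infty$ when $J=\infty$. In that case $\sigma(L_j)\ge\underline\sigma$ for a constant $\underline\sigma>0$, so $S_j(L_j)\ge2^j\sqrt m\,\underline\sigma-\Xi_j$. Lemma~\ref{lem:gauss} gives $\sum_j2^{-j}\E\Xi_j<\infty$, hence $2^{-j}\Xi_j\to0$ almost surely. The stopping inequality therefore holds eventually.

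The variable $R$ has no atoms and is independent of $A$ and the $\xi_k$. So $S_j(L_j)\ne\sqrt{2^jm}R$ for all $j$, almost surely. By \eqref{eq:stage} and \eqref{eq:stop}, $\widehat\jmath_n=j^*$ for all large $n$.

\emph{Step 4: conclusion.}
Put $L=L_{j^*}$, $\Gamma=\Gamma_{j^*}$ and $\Sigma=\sigma(L)$. By the definition of the statistic,
\[
T_n\Big(M_n-\frac{h_n}{\sqrt n}\Big)=\frac{\widehat\ell_n(A_n')+\sqrt m\,g_n(\widehat\ell_n)+\sqrt{m/(m+1)}\,h_n}{\{m^{-1}\sum_{i=2}^{m+1}\widehat\ell_n(Z_{n,i})^2\}^{1/2}},
\]
and every term converges almost surely. The pair $(L,\Gamma)$ is a function of $A$, $R$ and the $\xi_k$. Given these, $L(A'),L(Z_2),\dots,L(Z_{m+1})$ are independent $N(0,\Sigma^2)$ variables. This proves \eqref{eq:limit}. Under \eqref{eq:indicator} the only finite value of $g$ is $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:exact}]
If $M>0$, then \eqref{eq:indicator} holds and (A2) gives the variance condition of Lemma~\ref{lem:limit}. Taking $h_n=0$ yields $T_n(M)\cond\eta/H\sim t_m$. Taking $h_n=\sqrt n(M-\Delta)$ yields the rejection probabilities.

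If $M=0$, then $\widehat\ell_n(\widehat d_n^{\,\mathrm{test}})=O_p(n^{-1/2})$ by Lemma~\ref{lem:contrasts}. The numerator is then negative with probability tending to one, while $q>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:uniform}]
It suffices to consider sequences $d_n\in\mathcal D$, and we may pass to subsequences. If $\sqrt nM_n$ is bounded, the rejection probability tends to zero as in the previous proof, because $\sqrt n\Delta_n\to\infty$. This case does not arise in the consistency statement.

Otherwise we may assume that $\sqrt nM_n\to\infty$ and that $g_n$ hypo-converges to some $g$. Any limit point of functionals $\ell_n\in\partial(d_n)$ satisfies $g=0$. For type (1), take signed point evaluations $\ell_n\in\partial(d_n)$ with $\sigma(\ell_n)^2\ge c$. A limit point then has positive variance. For type (2), we may assume that $d_n/M_n\to d$ with $\sigma_*(d)>0$. If $\ell_n\to\ell\notin\partial(d)$, then $g_n(\ell_n)\to-\infty$. Hence $\{g>-\infty\}$ is a nonempty subset of $\partial(d)$.

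In both cases Lemma~\ref{lem:limit} applies. If $M_n\le\Delta_n$, then $T_n(\Delta_n)\le T_n(M_n)$, and $\Gamma\le0$ bounds the upper limit of the rejection probability by $\alpha$. This bound is attained when $d_n$ is the multiple of norm $\Delta_n$ of a fixed nonzero element of $\mathcal D$, since then $\Gamma=0$. If $\sqrt n(M_n-\Delta_n)\to\infty$, use \eqref{eq:limit} with $h=\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:power}}

Write $\sigma_*=\sigma_*(d)$ and let $\ell_*\in\partial(d)$ attain it.

\begin{lemma}[Variance of the selected functional]\label{lem:variance}
In the case \eqref{eq:indicator} of Lemma~\ref{lem:limit}, for every positive $s\ge\sigma_*$,
\[
\E(1-s/\Sigma)_+\le\frac C{\sqrt m}\Big(1+2^{-J}\frac ws\Big).
\]
\end{lemma}

\begin{proof}
Let $\ell$ maximize $Q_j$, and put $\ell_\lambda=(1-\lambda)\ell+\lambda\ell_*\in\partial(d)$. Since $\ell=2\ell_{1/2}-\ell_1$, there is $\lambda\in\{1/2,1\}$ with $|\ell_\lambda(\xi_1)|\ge|\ell(\xi_1)|/3$. Convexity of $S_j$ and the inequality $Q_j(\ell_\lambda)\le Q_j(\ell)$ give
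\[
\lambda\{S_j(\ell)-S_j(\ell_*)\}\le S_j(\ell)-S_j(\ell_\lambda)\le2\lambda\norm A+\norm{\xi_1}\log3 .
\]
Consequently
\begin{equation}\label{eq:excess}
0\le2^j\sqrt m\,\{\sigma(L_j)-\sigma_*\}\le W_j:=2\norm A+3\norm{\xi_1}+2\Xi_j .
\end{equation}
The variable $W_j$ is independent of $R$, and $\E W_j\le Cw$.

Suppose that $j^*=j$ and $S_j(L_j)>\sqrt{2^jm}R$. If $W_j\le\sqrt{2^jm}R$, then
\[
2^j\sqrt m\,\Sigma\ge S_j(L_j)-\Xi_j\ge\tfrac12\sqrt{2^jm}\,R,
\]
and \eqref{eq:excess} yields
\[
(1-s/\Sigma)_+\le\frac{\Sigma-\sigma_*}\Sigma\le\frac{2W_j}{\sqrt{2^jm}\,R}.
\]
If $W_j>\sqrt{2^jm}R$, this bound holds trivially.

The only other possibility is $j^*=J<\infty$. Then \eqref{eq:excess} gives $(1-s/\Sigma)_+\le(\Sigma-\sigma_*)/s\le W_J/(2^J\sqrt m\,s)$. Adding these bounds,
\[
\E(1-s/\Sigma)_+\le\frac C{\sqrt m}\sum_{j\ge0}2^{-j/2}\,\E\frac wR+\frac{Cw}{2^J\sqrt m\,s},
\]
where the last term is absent for $J=\infty$. Lemma~\ref{lem:gauss} completes the proof.
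\end{proof}

\begin{proof}[Proof of part (a)]
Let $P_m(x)=\E\Phi(x-qH)$ and $P(x)=\Phi(x-z)$. Under \eqref{eq:radial} we have $M_n=\Delta+h/\sqrt n$, and \eqref{eq:indicator} holds. Lemma~\ref{lem:limit} gives
\begin{equation}\label{eq:Pi}
\Pi(h)=\E\,P_m\big(\sqrt{m/(m+1)}\,h/\Sigma\big).
\end{equation}
We use three estimates, valid for $x>0$ and $\theta\in[0,1]$:
\begin{equation}\label{eq:three}
\begin{gathered}
P(x)-\alpha\ge\frac{x\wedge1}C,\qquad P(x)-P(\theta x)\le C(1-\theta)(x\wedge1),\\
|P_m(x)-P(x)|\le\frac{C(x\wedge1)}m .
\end{gathered}
\end{equation}
The first is immediate. For the second, the difference is at most $x\wedge1$, which suffices if $\theta<1/2$. If $\theta\ge1/2$, it is at most $(1-\theta)x\sup_{y\ge x/2}\phi(y-z)$.

For the third, put $f_x(y)=\Phi(x-y)-\Phi(-y)$. Then $P_m(x)-P(x)=\E f_x(qH)-f_x(z)$, and $|f_x'|,|f_x''|\le C(x\wedge1)$. The classical expansion of Student quantiles gives $|q-z|\le C/m$. Also $2(1-\E H)=\E(H-1)^2\le\E(H^2-1)^2=2/m$. A second order Taylor expansion of $f_x$ at $z$ proves the estimate.

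Now take $x=h/s$ and $\theta=\sqrt{m/(m+1)}\min(1,s/\Sigma)$, so that $1-\theta\le1/m+(1-s/\Sigma)_+$. Since $P_m$ is increasing, \eqref{eq:Pi} and \eqref{eq:three} give
\[
\Pi(h)\ge\E P_m(\theta x)\ge P(x)-C\{P(x)-\alpha\}\{1/m+\E(1-s/\Sigma)_+\}.
\]
Lemma~\ref{lem:variance} yields \eqref{eq:power}. If $\mathcal E(d)$ is a single point, so is $\partial(d)$. Then $\Sigma=\sigma_*$ and the expectation vanishes.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $f=\E\{\ell_*(Z)Z\}/\sigma_*^2$. The first order condition for the minimum of $\sigma^2$ on the convex set $\partial(d)$ gives $\ell(f)\ge1$ for all $\ell\in\partial(d)$.

Fix $h'>h$. Starting from the alternative, subtract $(1-\tau_0)h'f/\sqrt n$ from $\mu_1$ and add $\tau_0h'f/\sqrt n$ to $\mu_2$. The new contrast converges to $d$. By the formula for the directional derivative of a norm,
\[
\norm{d_n-h'f/\sqrt n}=\Delta+n^{-1/2}\max_{\ell\in\partial(d)}\{h-h'\ell(f)\}+o(n^{-1/2}).
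\]
So the new means satisfy $H_0(\Delta)$ for large $n$.

The Cameron--Martin norm of $f$ for the law of $Z$ is $1/\sigma_*$, and $\epsilon_1$ has the law of $\sqrt{\tau_0(1-\tau_0)}Z$. The two distributions of the sample thus differ by a Gaussian shift of squared Cameron--Martin norm
\[
\frac{k_0(1-\tau_0)^2+(n-k_0)\tau_0^2}{n\tau_0(1-\tau_0)}\cdot\frac{h'^2}{\sigma_*^2}\to\frac{h'^2}{\sigma_*^2}.
\]
By the Neyman--Pearson lemma, the upper limit of the power is at most $\Phi(h'/\sigma_*-z)$. Let $h'\downarrow h$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:lower}}

\begin{proof}
We hide one point of smaller variance among many and use the second moment method for sparse mixtures, see \citet{ingster2003}. Let $c_0\in(0,1]$ and an integer $p\ge2$ be chosen below, and put
\[
\gamma=\kappa/8,\qquad v=\gamma/\sqrt{\log p},\qquad \delta=\min\{1/2,\,c_0\gamma/\sqrt N\}.
\]
Let $\eta,\zeta_1,\dots,\zeta_p$ be independent standard normal variables. In model $0$, $Z$ is the linear interpolation of the values $\eta+v\zeta_k$ at points $0=t_1<\dots<t_p=1$. In model $k\in\{1,\dots,p\}$, the value at $t_k$ is replaced by $(1-\delta)\eta+v\zeta_k$. The errors are i.i.d.\ copies of $\sqrt{\tau_0(1-\tau_0)}Z$, and we take $h=1$.

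\emph{The envelope.}
As $d$ is constant, $\partial(d)$ consists of all probability measures on $[0,1]$. In every model, $\sigma_*(d)\ge1-\delta\ge1/2$ and
\[
w\le1+v\sqrt{2\log(2p)}\le1+2\gamma\le\kappa/2 .
\]
So all models belong to $\mathcal G_\kappa$. In model $k\ge1$ we have $\sigma_*(d)^2\le(1-\delta)^2+v^2$. For large $p$ this gives $1/\sigma_*(d)\ge1+\delta$, and hence
\begin{equation}\label{eq:envelope}
\Pi^*(1)\ge\Phi(1-z)+c_1\delta,\qquad c_1=\min_{1\le y\le3/2}\phi(y-z).
\end{equation}

\emph{The power in model $0$.}
By \eqref{eq:dct}, for large $n$ the functions $\sqrt n\{D_{n,i}(k_0)-1\{i=0\}d_n\}$, $0\le i\le N$, are independent copies of $\varrho_nZ$, with a deterministic $\varrho_n\to1$. Passing from $d$ to $d_n$ only shifts $\sqrt nD_{n,0}(k_0)$ by the constant function $1$. In model $0$ this shift has Mahalanobis length $\varrho_n^{-1}(1+v^2/p)^{-1/2}$. The level condition and the Neyman--Pearson lemma bound the upper limit of the power in model $0$ by $\Phi(1-z)$.

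\emph{The models cannot be told apart.}
Let $\mathrm{TV}_p$ be the total variation distance between the law of the $N+1$ contrasts in model $0$ and the average of their laws in the models $1,\dots,p$, all under $d_n$. It does not depend on $n$ once $n$ is large.

Condition on the vector $\boldsymbol\eta\in\mathbb R^{N+1}$ of the copies of $\eta$. In model $0$, the standardized data at $t_1,\dots,t_p$ are independent $N(\boldsymbol\eta,v^2I)$ vectors. Model $k$ shifts the $k$th vector by $-\delta\boldsymbol\eta$. The conditional $\chi^2$-divergence of the mixture from model $0$ is therefore
\[
\frac{\exp(\delta^2|\boldsymbol\eta|_2^2/v^2)-1}p\le p^{\delta^2|\boldsymbol\eta|_2^2/\gamma^2-1}.
\]
This tends to zero as $p\to\infty$ if $|\boldsymbol\eta|_2^2<\gamma^2/\delta^2$, and $\gamma^2/\delta^2\ge N/c_0^2$. Dominated convergence and $\E\exp(|\boldsymbol\eta|_2^2/4)=2^{(N+1)/2}\le2^N$ give
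\[
\limsup_{p\to\infty}\mathrm{TV}_p\le\Pr(|\boldsymbol\eta|_2^2\ge N/c_0^2)\le u^N,\qquad u=2\exp\{-1/(4c_0^2)\}.
\]
Choose $c_0$, depending only on $\alpha$, such that $u\le\min\{1/2,c_0c_1/8\}$. Since $\delta\ge c_0/(2\sqrt N)$, we get $u^N\le u/\sqrt N\le c_1\delta/4$. Fix $p$ so large that $\mathrm{TV}_p\le c_1\delta/2$ and \eqref{eq:envelope} holds.

The average power over the models $1,\dots,p$ then has upper limit at most $\Phi(1-z)+c_1\delta/2$. For at least one of these models, $\liminf_n\E\varphi_n\le\Pi^*(1)-c_1\delta/2$. Finally, $\delta\ge(c_0/8)\min\{1,\kappa/\sqrt N\}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The map $(\tau,y)\mapsto\E\Phi(-yH_\tau)$ is continuous and strictly decreasing in $y$. Hence $q_\tau$ is continuous and positive on $[0,1]$. Put $Y_\tau=q_\tau H_\tau$ and $x=h/\sigma(\ell^{\mathcal L})$. With $f_x$ as in the proof of Theorem~\ref{theo:power},
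\[
\frac{\Pi^{\mathcal L}(h)-\alpha}{\Phi(x-z)-\alpha}=r(\tau_0,x),\qquad r(\tau,x)=\frac{\E f_x(Y_\tau)}{f_x(z)} .
\]
Since $f_x(y)/x=\int_0^1\phi(ux-y)\,du$, setting $r(\tau,0)=\E\phi(Y_\tau)/\phi(z)$ makes $r$ continuous on $[0,1]\times[0,\infty)$.

The variable $\Phi(-Y_\tau)$ is not constant and has mean $\alpha$. The functions $u\mapsto\Phi(x+\Phi^{-1}(u))-u$ for $x>0$, and $u\mapsto\phi(\Phi^{-1}(u))$, are strictly concave. Jensen's inequality gives $r<1$ everywhere. So the maximum of $r$ on $[0,1]\times[0,x_0]$ is below one for every $x_0$.

Apply Theorem~\ref{theo:power}(a) with $s=\sigma(\ell^{\mathcal L})$. In both cases of the corollary the lower bound is at least $1-2C/\sqrt m$. Hence $\Pi(h)>\Pi^{\mathcal L}(h)$ for $x\le x_0$, once $m$ exceeds a bound depending only on $\alpha$ and $x_0$. The family $(Y_\tau)$ is tight, so $\Pi^{\mathcal L}(h)\le\pi_0$ implies $x\le x_0(\alpha,\pi_0)$. This proves (2).

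For (1) it remains to treat large $x$. Let $\theta=\sqrt{m/(m+1)}$. The variable $qH-\eta$ has mean at most $q$ and is a $(1+q^2/m)^{1/2}$-Lipschitz function of a standard normal vector. By \eqref{eq:Pi} and Gaussian concentration, for $\theta x\ge q$,
\[
1-\Pi(h)=\Pr(qH-\eta\ge\theta x)\le\exp\Big\{-\frac{(\theta x-q)^2}{2(1+q^2/m)}\Big\}.
\]
On the other hand, $H_\tau\ge\frac12\int_0^1B_i^0$ for $i=1$ if $\tau\ge1/2$ and for $i=2$ otherwise. This integral is $N(0,1/12)$. With $a=\min_\tau q_\tau^2/48>0$ we obtain
\[
1-\Pi^{\mathcal L}(h)\ge1-\Phi(x/\sqrt{1+a}).
\]
The quantile $q$ is bounded in $m$, and $\theta^2/(1+q^2/m)\ge1/(1+a/2)$ for all large $m$. For these $m$, the first bound is smaller than the second whenever $x\ge x_0(\alpha)$.
\end{proof}

\end{document}
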